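\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref,mathptmx}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\let\le=\leqslant
\let\ge=\geqslant
\newcommand{\res}{\mathord{\upharpoonright}}
\newcommand{\leT}{\le_{\mathrm{T}}}

\begin{document}
\title{List computability and randomness conservation\\ relative to all oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Layerwise computable mappings conserve Martin-L\"of randomness relative to every oracle. We determine, for computable distributions, exactly which mappings do so. For a random sequence $\alpha$, we prove that $\beta$ is random relative to every oracle for which $\alpha$ is random if and only if $\beta$ is \emph{list computable} from $\alpha$. This means that a machine reading $\alpha$ enumerates all prefixes of $\beta$, among other strings, and that on an effectively closed set of positive lower density at $\alpha$ each string is enumerated with probability at most a constant times its measure. It follows that a measurable mapping that conserves randomness relative to all oracles can be computed, on each prefix, with any fixed positive probability of error. It need not be computable: we construct an involution that preserves the uniform measure, changes the randomness deficiency relative to every oracle by at most a constant, and sends almost every sequence to a Turing incomparable one. We also show that for every sequence random for the uniform measure, some sequence of strictly higher Turing degree is random relative to exactly the same oracles.
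\end{abstract}

\section{Introduction}

Suppose that a source produces a bit sequence $\alpha$ with a computable distribution $P$, and a device transforms it into $\beta=F(\alpha)$, whose distribution is $Q$. We expect that a random input gives a random output (\emph{randomness conservation}), and that every random output comes from some random input (\emph{no randomness from nothing}). Bienvenu, Hoyrup and Shen~\cite{bhs} call the combination of these two properties \emph{image randomness}. They prove it for Martin-L\"of randomness and the layerwise computable mappings of Hoyrup and Rojas~\cite{hr}, together with a version for randomness deficiencies. Their proofs relativize. So the properties hold for every observer, if we model the knowledge of an observer by an oracle and ask for randomness relative to this oracle.

Is computability the real reason for this? In other words, if a device conserves randomness, what can be said about the way it works? Without oracles, nothing: every permutation of the set of random sequences conserves randomness. The question has content when conservation is required for all observers at once. It is then a question about individual pairs. Let $\alpha$ be $P$-random, and let $Q$ be computable. We say that $\beta$ \emph{inherits randomness} from $\alpha$ if
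\begin{quote}
for every oracle $A$, if $\alpha$ is $P$-random relative to $A$, then $\beta$ is $Q$-random relative to $A$.
\end{quote}
Miller and Yu~\cite{my} proved (for the uniform measure) that a random $\beta$ inherits randomness from $\alpha$ whenever $\alpha$ computes $\beta$. One might guess that the converse is true. If $\alpha$ does not compute $\beta$, it should be possible to tell the observer something about $\beta$ without telling too much about $\alpha$.

The obvious candidate for a counterexample supports this guess. Add a fixed sequence $Z$ to the input, bitwise modulo $2$. Kuyper and Miller~\cite{km} showed that this conserves unrelativized randomness exactly when $Z$ is $K$-trivial, and there are noncomputable $K$-trivial sequences. But we will see that it conserves randomness relative to all oracles only when $Z$ is computable.

Our first result is an exact criterion (Theorem~\ref{th:main}). Inherited randomness always comes from a machine, but the machine may make mistakes. It reads $\alpha$ and enumerates a \emph{list} of strings that includes all prefixes of $\beta$. The restriction is that each string $y$ gets into the list with probability $O(Q(y))$, where we count only the inputs in some effectively closed set of positive lower density at $\alpha$. The theorem also applies when $\beta$ is replaced by a countable union of closed sets. So it characterizes the other half of image randomness as well, for mappings whose fibres have this form.

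Our second result says that the mistakes cannot be avoided, so the guess is false. There is an involution $F$ of the Cantor space that preserves the uniform measure and satisfies
$$
d^A(F(\alpha))=d^A(\alpha)+O(1)
$$
for all sequences $\alpha$ and all oracles $A$, with one constant; here $d^A$ is the randomness deficiency relative to $A$. Still, $\alpha$ and $F(\alpha)$ are Turing incomparable for almost all $\alpha$ (Theorem~\ref{th:involution}). Moreover, the converse of the Miller--Yu theorem fails at \emph{every} random $\alpha$: some $\beta$ of strictly higher Turing degree is random relative to exactly the same oracles (Theorem~\ref{th:every}).

A part of the guess survives. Layerwise computability means that one algorithm, given $n$ and $\varepsilon>0$, finds the first $n$ bits of $F(\alpha)$ with error probability at most $\varepsilon$. For a measurable mapping that conserves randomness relative to all oracles, such an algorithm exists for each $\varepsilon$ separately (Theorem~\ref{th:error}).

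Several related questions were studied before. Rute~\cite{rute} keeps the computable mappings fixed and characterizes Martin-L\"of randomness by the image properties; we keep the notion of randomness fixed and characterize the mappings. If only \emph{random} oracles are allowed in the definition of inheritance, we get the van Lambalgen reducibility of~\cite{my}. On random sequences it is the reverse of LR-reducibility, which was characterized in~\cite{kh,kms}. That relation is weaker than ours, since it allows adding a $K$-trivial sequence. Finally, special counterexamples to the converse of the Miller--Yu theorem can be extracted from the solution of the covering problem. An interval test from~\cite{bgknt} can be read as a list machine for a lower semicomputable real, and Day and Miller~\cite{dm-covering} constructed a Turing incomplete random sequence that fails such a test. The sequences that fail these tests form a null set, so this says nothing about typical inputs.

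In Section~\ref{sec:lists} we define list computability and show that it is sufficient for inheritance. In Section~\ref{sec:main} we prove that it is necessary. Section~\ref{sec:example} contains the noncomputable examples. In Section~\ref{sec:remarks} we derive computability with bounded error, apply it to translations, and state two questions.

\section{List computability}\label{sec:lists}

Throughout, $P$ and $Q$ are computable probability distributions on $\Omega=\{0,1\}^{\mathbb N}$, and $\lambda$ is the uniform one. We write $x\Omega$ for the interval of all extensions of a string $x$, $P(x)$ for $P(x\Omega)$, and $\alpha\res n$ for the $n$-bit prefix of $\alpha$. ``Random'' means Martin-L\"of random, with respect to $\lambda$ if no distribution is specified. See~\cite{dh,suv} for the standard facts used below.

We need two descriptions of randomness relative to an oracle. An \emph{oracle test} for $P$ is a family of open sets $\Omega=U^A_0\supset U^A_1\supset\ldots$, enumerated by a single oracle machine, such that $P(U^A_k)\le 2^{-k}$ for all $k$ and $A$. Its deficiency function is $\sup\{k\mid \omega\in U^A_k\}$. There is a universal oracle test, whose deficiency $d_P^A(\omega)$ is maximal up to an additive constant independent of $A$ and $\omega$. A sequence $\omega$ is $P$-random relative to $A$ if $d^A_P(\omega)$ is finite. We omit the subscript when $P=\lambda$.

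The second description is Levin's criterion. Let $M^A$ be the continuous a priori probability relative to $A$. It is a positive function on strings, lower semicomputable uniformly in $A$, bounded by $1$, and such that $M^A(x)\ge M^A(x0)+M^A(x1)$. Up to a constant factor, it bounds every $A$-lower semicomputable semimeasure. For rational $r>0$ put
$$
O^A_r=\{\omega\mid M^A(\omega\res n)>rP(\omega\res n)\text{ for some }n\}.
$$
Then $P(O^A_r)\le 1/r$, and $\omega$ is $P$-random relative to $A$ if and only if $\omega\notin O^A_r$ for some $r$.

\smallskip
A \emph{list machine} reads an infinite sequence and enumerates strings. It is described by the uniformly effectively open sets $V_y$, where $V_y$ consists of the inputs on which $y$ is enumerated. The machine is \emph{bounded on} a set $K$ if for some constant $c$ and all strings $y$
$$
P(V_y\cap K)\le c\,Q(y).
$$
Note that the sets $V_y$ for different strings of the same length need not be disjoint.

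Let $\alpha$ be $P$-random. A closed set $K$ is \emph{thick at} $\alpha$ if the ratios $P(K\cap x\Omega)/P(x)$, for prefixes $x$ of $\alpha$, have a positive lower bound. This implies $\alpha\in K$. By the density theorem, almost every $\alpha$ has the property that all effectively closed sets containing it are thick at it.

We say that $\beta$ is \emph{list computable} from $\alpha$ (with respect to $P$ and $Q$) if some list machine enumerates all prefixes of $\beta$ on input $\alpha$ and is bounded on an effectively closed set $K$ that is thick at $\alpha$. If one can take $K=\Omega$, we say that $\beta$ is \emph{strongly} list computable from $\alpha$.

The argument of Miller and Yu~\cite{my} produces such a machine.

\begin{proposition}\label{pr:turing}
If $\alpha$ is $P$-random, $\beta$ is $Q$-random and $\beta\leT\alpha$, then $\beta$ is strongly list computable from $\alpha$.
\end{proposition}

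\begin{proof}
Let $X_y$ be the effectively open set of inputs on which the output of the reduction extends $y$. The function $y\mapsto P(X_y)$ is a lower semicomputable semimeasure. By Levin's criterion there is an integer $c$ such that $P(X_y)<cQ(y)$ for all prefixes $y$ of $\beta$. Let $V_y$ be the union of those finite stages in the enumeration of $X_y$ whose measure is less than $cQ(y)$. These sets are uniformly effectively open, $P(V_y)\le cQ(y)$, and $V_y=X_y$ if $y$ is a prefix of $\beta$.
\end{proof}

The strong notion corresponds to the quantitative form of conservation.

\begin{proposition}\label{pr:quant}
Let $\alpha$ be $P$-random. A sequence $\beta$ is strongly list computable from $\alpha$ if and only if $d^A_Q(\beta)\le d^A_P(\alpha)+O(1)$ for all oracles $A$, with a constant independent of $A$.
\end{proposition}

\begin{proof}
Suppose that a list machine is given. Using $A$, split the $k$th level of the universal oracle test for $Q$ into disjoint intervals $y\Omega$, and let $H^A_k$ be the union of the corresponding sets $V_y$. Then $P(H^A_k)\le c2^{-k}$, and $\alpha\in H_k^A$ for all $k\le d^A_Q(\beta)$. After taking finite intersections and shifting the indices we get an oracle test for $P$, and the inequality follows.

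Conversely, assume the inequality. Then $\beta$ is $Q$-random. Let $A(y)$ be the oracle consisting of a self-delimiting code of $y$ followed by zeros. Consider the oracle test that decodes $y$ and puts $y\Omega$ into level $k$ if $Q(y)<2^{-k}$. It shows that $d_Q^{A(y)}(\beta)\ge-\log_2 Q(y)-O(1)$ for prefixes $y$ of $\beta$, so the same bound holds for $d_P^{A(y)}(\alpha)$. Let $V_y$ be the union of those levels $U^{A(y)}_k$ of the universal oracle test for $P$ for which $2^{-k}<cQ(y)$. Then $P(V_y)\le cQ(y)$. If the integer $c$ is large enough, $\alpha\in V_y$ for all prefixes $y$ of $\beta$.
\end{proof}

This proof used only computable oracles, and it relied on the constant being the same for all of them. The definition of inheritance has no constants, and computable oracles tell us only that $\beta$ is random. A different argument will be needed there.

To treat both halves of image randomness together, we replace the point $\beta$ by a closed set and strings by clopen sets. A \emph{transfer from $P$ to $Q$} consists of an effectively closed set $K$ and uniformly effectively open sets $V(U)$, indexed by clopen sets $U$. We require that $V(U)\subset V(U')$ when $U\subset U'$, and that for some constant $c$ and all $U$
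$$
P(V(U)\cap K)\le c\,Q(U).
$$
The transfer \emph{sends} a $P$-random $\alpha$ to a closed set $C$ if $K$ is thick at $\alpha$ and $\alpha\in V(U)$ for every clopen $U\supset C$.

For a singleton this is the previous notion: \emph{$\beta$ is list computable from $\alpha$ if and only if some transfer sends $\alpha$ to $\{\beta\}$}. Indeed, a transfer gives the list machine $V_y=V(y\Omega)$. Given a list machine, first replace each $V_y$ by the intersection of $V_z$ over all prefixes $z$ of $y$, so that every list becomes a tree. Then let $V(U)$ be the union of all $V_y$ with $y\Omega\subset U$. It is enough to take this union over the maximal intervals in $U$. They are disjoint, so we get the required bound.

\begin{proposition}\label{pr:sufficient}
Suppose that a transfer from $P$ to $Q$ sends $\alpha$ to a closed set $C$. If $\alpha$ is $P$-random relative to an oracle $A$, then $C$ contains a sequence that is $Q$-random relative to $A$.
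\end{proposition}

\begin{proof}
Otherwise $C$ lies in every level $G_k$ of the universal test for $Q$ with oracle $A$. Let $H_k$ be the union of $V(U)$ over all clopen $U\subset G_k$. These sets are uniformly effectively open relative to $A$. By compactness $C$ is contained in one such $U$, so $\alpha\in H_k$. By monotonicity of $V$ we have $P(H_k\cap K)\le c2^{-k}$; we may assume that $c$ is an integer.

To get rid of $K$ we use the argument of Bienvenu, H\"olzl, Miller and Nies~\cite[Lemma~3.3]{bhmn}. It applies here because thickness does not depend on the oracle. Fix a rational $\delta>0$ such that $P(K\cap x\Omega)\ge 2\delta P(x)$ for all prefixes $x$ of $\alpha$. For any string $x$ we enumerate, using $A$, a set of \emph{successors} of $x$. First search for $k$ such that $c2^{-k}<\delta P(x)$. If it is found, split $H_k\cap x\Omega$ into disjoint intervals $z_0\Omega,z_1\Omega,\ldots$, and declare $z_m$ a successor when we see that
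$$
P(z_0)+\ldots+P(z_m)<(1-\delta)P(x).
$$
If $x$ is a prefix of $\alpha$, then $P(x)>0$, the search succeeds, and
$$
P(H_k\cap x\Omega)\le P(x\Omega\setminus K)+c2^{-k}<(1-\delta)P(x).
$$
In this case all $z_m$ become successors, and one of them is a prefix of $\alpha$.

Start from the empty string and take successors $j$ times. The resulting intervals are $A$-enumerable uniformly in $j$, have total measure at most $(1-\delta)^j$, and cover $\alpha$. So $\alpha$ is not $P$-random relative to $A$.
\end{proof}

\section{Inherited randomness}\label{sec:main}

Now we prove the converse.

\begin{theorem}\label{th:main}
Let $P$ and $Q$ be computable distributions, let $\alpha$ be $P$-random, and let $C$ be the union of closed sets $C_0,C_1,\ldots$. The following are equivalent.

\textup{\textbf{(i)}}~For every oracle $A$ such that $\alpha$ is $P$-random relative to $A$, the set $C$ contains a sequence that is $Q$-random relative to $A$.

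\textup{\textbf{(ii)}}~Some transfer from $P$ to $Q$ sends $\alpha$ to one of the sets $C_i$.

\noindent In particular, $\beta$ inherits randomness from $\alpha$ if and only if $\beta$ is list computable from $\alpha$.
\end{theorem}

No effectivity is required of the sets $C_i$. Note that the index $i$ in (ii) does not depend on the oracle. For example, if none of the sequences $\beta_0,\beta_1,\ldots$ inherits randomness from $\alpha$, then a single oracle keeps $\alpha$ random and makes all of them non-random. Applying the theorem to values and to fibres, we get the criterion for mappings.

\begin{corollary}
Let $P$ and $Q$ be computable, and let $F$ be an arbitrary mapping from the set of $P$-random sequences to $\Omega$.

\textup{\textbf{(i)}}~$F$ conserves randomness relative to every oracle if and only if $F(\alpha)$ is list computable from $\alpha$ for every $P$-random $\alpha$.

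\textup{\textbf{(ii)}}~Assume that every fibre $F^{-1}(\beta)$ is a countable union of closed sets. Then $F$ satisfies no randomness from nothing relative to every oracle if and only if every $Q$-random $\beta$ is sent to a closed subset of $F^{-1}(\beta)$ by some transfer from $Q$ to $P$.
\end{corollary}

The assumption in (ii) holds, for instance, if $F$ is countable-to-one, or if it is continuous on the complement of each level of a universal test.

Here is the plan of the proof. We try to build an oracle that contains a test covering $C$ and keeps $\alpha$ random. Listing the covering sets in the oracle could reveal too much. So we only require that they are \emph{included} in the oracle, and let compactness choose the rest. By (i) the construction has to get stuck, and the obstacle turns out to be a transfer. To get the measure bound for this transfer, we start the construction from a suitable enumerable set.

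A \emph{request} is a pair $(k,U)$, where $k\in\mathbb N$ and $U$ is clopen. We identify sets of requests with oracles. For a set $S$ of requests, let $G_k(S)$ be the union of all $U$ with $(k,U)\in S$. Call $S$ \emph{admissible} if $Q(G_k(S))\le 2^{-k}$ for all $k$. Let $\mathcal T$ be the class of admissible sets $A$ that are closed under shrinking: if $(k,U)\in A$ and $U'\subset U$ is clopen, then $(k,U')\in A$. This class is effectively closed. For every set $S$ of requests and every rational $r>0$, put
$$
O_r(S)=\bigcap\,\{O_r^A\mid A\in\mathcal T,\ A\supset S\},
$$
where the empty intersection is $\Omega$. (Intersecting a test over a compact class of oracles is a device familiar from uniform tests; see~\cite{bghrs,dm-measures}.) These sets have three properties.

\begin{itemize}
\item[(a)] $O_r(S)$ increases with $S$ and decreases with $r$. The set $O_r(S\cup\{(k,U)\})$ increases with $U$, because the elements of $\mathcal T$ are closed under shrinking.

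\item[(b)] $O_r(S)$ is the union of $O_r(S')$ over finite $S'\subset S$, and for finite $S'$ these sets are uniformly effectively open. For the first claim, fix $\omega$ and apply compactness to the closed set $\{A\in\mathcal T\mid \omega\notin O^A_r\}$. For the second, note that the complement of $O_r(S')$ is the projection of the effectively closed set $\{(A,\omega)\mid A\in\mathcal T,\ A\supset S',\ \omega\notin O^A_r\}$.

\item[(c)] If $S$ is admissible, then $P(O_r(S))\le 1/r$, because the closure of $S$ under shrinking belongs to $\mathcal T$.
\end{itemize}

A request of very small measure may enlarge $O_r(S)$ a lot. The next lemma gives an enumerable $S$ for which the enlargement is at most proportional to the measure of the request.

\begin{lemma}\label{le:saturation}
There is an enumerable admissible set $S$ with the following property. For every finite set $D$ of requests, every $k$ and every rational $r>0$, there is a constant $c$ such that for all clopen $U$
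\begin{equation}\label{eq:saturation}
P\bigl(O_r(S\cup D\cup\{(k,U)\})\setminus O_r(S\cup D)\bigr)\le c\,Q(U).
\end{equation}
\end{lemma}

\begin{proof}
We add to $S$ every request that seems to violate the inequality. Number the triples $(D,k,r)$ computably by $j=0,1,\ldots$, and give the $j$th triple the constant $c_j=2^{k+j+1}$. For finite $S'$, choose computable clopen approximations $O_r(S')[s]$ that increase with $s$ and have union $O_r(S')$. Taking unions over the subsets of $S'$, we may assume that they also increase with $S'$.

We build finite sets $\varnothing=S_0\subset S_1\subset\ldots$ with union $S$. At each stage we consider one pair $(j,U)$, and every pair is considered infinitely often. Let $(D,k,r)$ be the $j$th triple, and put
$$
X_s=O_r(S_s\cup D\cup\{(k,U)\})[s],\qquad Y_s=O_r(S_s\cup D)[s].
$$
If $(j,U)$ is considered at stage $s$, compute $P(X_s\setminus Y_s)-c_jQ(U)$ with precision $2^{-s}$. If the result shows that this number is positive, let $S_{s+1}=S_s\cup\{(k,U)\}$ and say that $j$ \emph{acts}. Otherwise let $S_{s+1}=S_s$.

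Fix $j$. The sets $Y_s$ do not depend on $U$ and increase with $s$. If $j$ acts at stage $s$ with a set $U$, then $Y_{s+1}\supset X_s\supset Y_s$, so $P(Y_{s+1})-P(Y_s)>c_jQ(U)$. Hence the sets $U$ added by $j$ have total $Q$-measure at most $1/c_j$. Summing over the triples with a given $k$, we get $Q(G_k(S))\le 2^{-k}$. So $S$ is admissible.

Suppose that \eqref{eq:saturation} with $c=c_j$ fails for the $j$th triple and some $U$. By (b), the sets $X_s$ and $Y_s$ increase to the two sets in \eqref{eq:saturation}, so $P(X_s\setminus Y_s)$ converges to its left-hand side. Therefore $j$ acts with $U$ at some stage. But then $(k,U)\in S$, and the left-hand side is zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Proposition~\ref{pr:sufficient} shows that (ii) implies (i). Assume (i), and take $S$ from the lemma. By (b) and (c), the sets $O_{2^m}(S)$ form a Martin-L\"of test for $P$ with no oracle. So $\alpha\notin O_{r_0}(S)$ for some positive integer $r_0$. Put $r_k=r_0+1-2^{-k}$, and fix a sequence $i(0),i(1),\ldots$ in which every natural number occurs infinitely often.

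We try to construct finite sets $D_k$ such that
\begin{equation}\label{eq:invariant}
\alpha\notin O_{r_k}(S\cup D_k).
\end{equation}
Start with $D_0=\varnothing$. Given $D_k$, choose, if possible, a clopen set $U_k\supset C_{i(k)}$ such that $D_{k+1}=D_k\cup\{(k,U_k)\}$ satisfies \eqref{eq:invariant} for $k+1$.

Suppose that this is always possible. By (a) and (b), $\alpha$ is outside $O_{r_0+1}(S\cup\bigcup_k D_k)$. So some $A\in\mathcal T$ contains all the requests $(k,U_k)$ and satisfies $\alpha\notin O^A_{r_0+1}$. Then $\alpha$ is $P$-random relative to $A$. On the other hand, the sets $G_k(A)$ are uniformly effectively open relative to $A$ and have $Q$-measure at most $2^{-k}$. Every point of $C$ lies in infinitely many of them, so it is not $Q$-random relative to $A$. This contradicts (i).

Hence for some $k$ the set $D_k$ is defined, but no choice of $U_k$ works. Let $r=r_{k+1}$ and
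$$
K=\Omega\setminus O_r(S\cup D_k),\qquad V(U)=O_r(S\cup D_k\cup\{(k,U)\}).
$$
By (a), (b) and Lemma~\ref{le:saturation}, this is a transfer. Since no $U_k$ works, $\alpha\in V(U)$ for every clopen $U\supset C_{i(k)}$.

We still have to check that $K$ is thick at $\alpha$; this is why the thresholds $r_k$ were increasing. By \eqref{eq:invariant} there is $A\in\mathcal T$ with $A\supset S\cup D_k$ and $\alpha\notin O^A_{r_k}$. The complement of $K$ is contained in $O^A_r$. Let $x$ be a prefix of $\alpha$. No prefix $z$ of $x$ satisfies $M^A(z)>rP(z)$, so $O^A_r\cap x\Omega$ is a disjoint union of intervals $z\Omega$, where $z$ extends $x$ and $M^A(z)>rP(z)$. Therefore
$$
P(x\Omega\setminus K)\le P(O^A_r\cap x\Omega)\le \frac{M^A(x)}{r}\le\frac{r_k}{r}\,P(x).
$$
Since $r_k<r$, the set $K$ is thick at $\alpha$.
\end{proof}

\section{Conservation without computability}\label{sec:example}

In this section we show that list computability is weaker than computability, for the uniform measure. We identify $\Omega\times\Omega$ with $\Omega$ by interleaving, and write $\oplus$ for the join of oracles. An oracle $B$ is \emph{high} if $0''\leT B'$. Computable and $K$-trivial oracles are not high.

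\begin{theorem}\label{th:involution}
There is a Borel mapping $F\colon\Omega\to\Omega$ with the following properties.

\textup{\textbf{(i)}}~$F$ preserves the uniform measure, and $F(F(\alpha))=\alpha$ for all $\alpha$.

\textup{\textbf{(ii)}}~$d^A(F(\alpha))=d^A(\alpha)+O(1)$, with one constant for all sequences $\alpha$ and all oracles $A$.

\textup{\textbf{(iii)}}~If $B$ is not high, then $F(\alpha)\not\leT\alpha\oplus B$ for almost all $\alpha$. For almost all $\alpha$, the sequences $\alpha$ and $F(\alpha)$ are Turing incomparable.
\end{theorem}

So $F$ has both halves of image randomness, in the quantitative form and relative to every oracle. Yet there is no set of positive measure on which it agrees with a layerwise computable mapping, even if that mapping may use a $K$-trivial oracle.

\begin{theorem}\label{th:every}
For every random $\alpha$ there is a random $\beta$ such that $\alpha\leT\beta$, $\beta\not\leT\alpha$, and $d^A(\beta)=d^A(\alpha)+O(1)$ for all oracles $A$. The constant may depend on $\alpha$ but not on $A$.
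\end{theorem}

Both theorems come from one machine with rewritable output. In~\cite{bhs}, layerwise computable mappings are described by such machines, with a computable bound on the time after which a cell is unlikely to change. Our machine gives a different guarantee: whatever it has read so far, with conditional probability at least $1/2$ nothing written so far will ever change. Its random decisions are reminiscent of the ``fireworks'' arguments that go back to Kurtz and Kautz (see~\cite{rs}). Here, however, a coin is tossed only after the computation we are waiting for has halted.

The input $\xi$ serves both as an oracle and as a supply of coins. Split $\mathbb N$ computably into consecutive blocks $J_0,J_1,\ldots$, where $J_s$ consists of one group of $e+2$ positions for each $e\le s$. Let $\ell_s\ge s$ be the total length of the blocks before $J_s$. The \emph{coin} $(e,s)$ shows heads if $\xi$ has only ones in the $e$th group of $J_s$. The coins are independent, heads have probability $p_e=2^{-e-2}$, and $\sum_e p_e=1/2$.

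Let $\varphi_e^\xi$ be the $e$th partial function computable with oracle $\xi$. As usual, a computation that halts within $s$ steps queries only positions less than $s$ and has a result less than $s$. For each $e$ we define a finite or infinite sequence of \emph{checkpoints}. The first checkpoint is $e$. If $r$ is a checkpoint, the next one is the least $s>r$ such that $\varphi_e^\xi(r)$ halts within $s$ steps. Fix a computable pairing function with $\langle e,r\rangle\ge r$. The set $W^\xi$ is enumerated by the following rule:
\begin{quote}
if $r<s$ are consecutive checkpoints of $e$ and the coin $(e,s)$ shows heads, then $\langle e,r\rangle$ enters $W^\xi$ at stage $s$.
\end{quote}
Let $W^\xi_s$ be the part of $W^\xi$ enumerated at stages less than $s$; we identify sets with bit sequences. The prefix $\xi\res\ell_s$ determines $W_s^\xi$ and all checkpoints up to and including $s$. The coins $(e,s)$ are independent of this prefix.

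Call $\langle e,r\rangle$ \emph{pending at time $s$} if $r$ is the largest checkpoint of $e$ that is less than $s$. There is one pending number for each $e<s$. A number less than $s$ can belong to $W^\xi\setminus W^\xi_s$ only if it is pending at time $s$.

\begin{lemma}\label{le:cover}
For an open set $U\subset\Omega\times\Omega$, let $E=\{\xi\mid(\xi,W^\xi)\in U\}$ and
$$
\widehat U=\{\xi\mid (\xi\res s)\Omega\times(W^\xi_s\res s)\Omega\subset U\text{ for some }s\}.
$$
Then $\widehat U$ is open and can be enumerated from an enumeration of $U$. Moreover, $E\subset\widehat U$ and $\lambda(\widehat U)\le2\lambda(E)$.
\end{lemma}

\begin{proof}
The first claim follows from compactness, and $E\subset\widehat U$ holds because $W_s^\xi$ converges to $W^\xi$ in every bit.

For the bound, condition on a value of $\xi\res\ell_s$. The pending number of $e$ enters $W^\xi$ only if there is a next checkpoint $u\ge s$ and the coin $(e,u)$ shows heads. The event that the next checkpoint is $u$ is determined by $\xi\res\ell_u$, so it is independent of this coin. Summing over $u$, we see that the pending number enters with conditional probability at most $p_e$. Hence $W^\xi\res s=W^\xi_s\res s$ with conditional probability at least $1/2$.

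Now classify the points of $\widehat U$ by the least $s$ that works in its definition. The points with a given least $s$ form a union of intervals $x\Omega$ with $|x|=\ell_s$. By the previous paragraph, at least half of each such interval lies in $E$.
\end{proof}

Next we show that $W^\xi$ is hard to compute. An algorithm that answers quickly predicts the coins, so a correct algorithm must be very slow.

\begin{lemma}\label{le:slow}
Let $\xi$ be random relative to $B$, and suppose that $W^\xi\leT\xi\oplus B$. Then $\xi\oplus B$ computes a function that eventually exceeds every total $\xi$-computable function. In particular, $W^\xi\not\leT\xi$ for every random $\xi$.
\end{lemma}

\begin{proof}
Let $\Psi$ compute $W^\xi$ with oracles $\xi$ and $B$. Let $f$ be an increasing $(\xi\oplus B)$-computable function such that $\Psi$ halts within $f(r)$ steps on all inputs $\langle e,r\rangle$ with $e\le r$. Take any increasing total function $g=\varphi_e^\xi$. Then $e$ has infinitely many checkpoints $r_0<r_1<\ldots$, and $g(r_i)<r_{i+1}$.

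We claim that $f(r_i)>r_{i+1}$ for all large $i$. Consider the following $B$-computable betting strategy. Before reading the block $J_s$, it checks whether $s$ is a checkpoint of $e$ with a predecessor $r$, and whether $\Psi$ produces a bit on input $\langle e,r\rangle$ within $s$ steps. This needs only $B$ and the bits already read. If both answers are positive, it stakes all its capital on the coin $(e,s)$: on heads if the bit is $1$, and on tails if it is $0$. Along $\xi$ every such bet wins, and multiplies the capital by at least $1/(1-p_e)$. Since $\xi$ is random relative to $B$, only finitely many bets are made. A bet is made whenever $f(r_i)\le r_{i+1}$, so the claim follows.

For large $n$, choose $i$ with $r_i\le n<r_{i+1}$. Then $f(n)>r_{i+1}$, and
$$
f(f(n))>f(r_{i+1})>r_{i+2}>g(r_{i+1})>g(n).
$$
So $f\circ f$ is the required function. For computable $B$ this is impossible, since $f\circ f$ would eventually exceed itself.
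\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:involution}]
Write $+$ for bitwise addition modulo $2$, and put
$$
F(\xi,\eta)=(\xi,\eta+W^\xi).
$$

\textbf{(i)} For each fixed $\xi$ this is a translation of $\eta$, which is a measure-preserving involution. Fubini's theorem gives the claim.

\textbf{(ii)} For an open set $G\subset\Omega\times\Omega$, let $G^*$ be the set of all $(\xi,\eta)$ such that
$$
(\xi\res s)\Omega\times((\eta+W^\xi_s)\res s)\Omega\subset G\quad\text{for some }s.
$$
This set is open, increases with $G$, and can be enumerated from an enumeration of $G$. Its section at $\eta$ is the set $\widehat U$ of Lemma~\ref{le:cover} for $U=\{(\xi,w)\mid(\xi,\eta+w)\in G\}$. Integrating over $\eta$, we get
$$
F^{-1}(G)\subset G^*,\qquad \lambda(G^*)\le2\lambda(F^{-1}(G))=2\lambda(G).
$$
Apply this to the levels of the universal oracle test and shift the indices by one. The resulting oracle test shows that $d^A(F(\alpha))\le d^A(\alpha)+O(1)$. Replacing $\alpha$ by $F(\alpha)$ gives the reverse inequality.

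\textbf{(iii)} Suppose that $F(\alpha)\leT\alpha\oplus B$ on a set of positive measure. Let $\alpha=(\xi,\eta)$ belong to this set and be random relative to $B$. By van Lambalgen's theorem, $\xi$ is random relative to $\eta\oplus B$. Also $W^\xi\leT\xi\oplus\eta\oplus B$. By Lemma~\ref{le:slow}, $\alpha\oplus B$ computes a function that eventually exceeds every computable function.

Now we use three classical facts (see~\cite{dh}). By Martin's theorem, an oracle that computes such a function is high, so $0''\leT(\alpha\oplus B)'$. For almost all $\alpha$ we have $(\alpha\oplus B)'\leT\alpha\oplus B'$. Finally, by Sacks's theorem, a set computable from $\alpha\oplus B'$ for a set of $\alpha$ of positive measure is computable from $B'$. So $B$ is high.

In particular, $F(\alpha)\not\leT\alpha$ almost everywhere. By (i), also $\alpha\not\leT F(\alpha)$ almost everywhere.
\end{proof}

The exceptional null set in (iii) is not empty, because $\eta$ may be strong enough to compute $W^\xi$. To reach every random sequence we use all of it as $\xi$, and change the distribution instead.

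\begin{lemma}\label{le:measure}
There is a computable distribution $Q$ on $\Omega\times\Omega$ such that $\lambda\{\xi\mid(\xi,W^\xi)\in U\}\le2Q(U)$ for every open $U$.
\end{lemma}

\begin{proof}
Let $\xi$ be uniformly distributed. Take additional coins $z_0,z_1,\ldots$, independent of each other and of $\xi$, where $z_e$ shows heads with probability $p_e$. Form $\widetilde W$ by adding to $W^\xi$ all $\langle e,r\rangle$ such that $r$ is the last checkpoint of $e$ and $z_e$ shows heads. Let $Q$ be the distribution of $(\xi,\widetilde W)$. With probability at least $1/2$, independently of $\xi$, all additional coins show tails, and then $\widetilde W=W^\xi$. This gives the inequality.

To see that $Q$ is computable, condition on $\xi\res\ell_s=x$. The first $s$ bits of $\widetilde W$ can be computed from $x$, except at the pending positions. For $e<s$, the bit at the pending position of $e$ is the outcome $Z_e$ of a coin. This is the coin of the next checkpoint if that checkpoint exists, and $z_e$ otherwise. We claim that the vector $(Z_e)_{e<s}$ has the same conditional distribution as $(z_e)_{e<s}$.

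For $u\ge s$, let $Z^u_e$ be the outcome of the coin of the next checkpoint if this checkpoint is less than $u$, and $z_e$ otherwise. Then $Z_e^s=z_e$, and $Z^u_e=Z_e$ for all large $u$. Passing from $u$ to $u+1$ replaces $z_e$ by the coin $(e,u)$ for a set of indices $e$ determined by $\xi\res\ell_u$. Given $\xi\res\ell_u$, all the coins $z_e$ and $(e,u)$ are independent, and $z_e$ has the same bias as $(e,u)$. So this replacement does not change the distribution of the vector. The claim follows by taking the limit.

Hence we can compute $Q(x\Omega\times w\Omega)$ whenever $|x|=\ell_s$ and $|w|=s$, and $Q$ is computable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:every}]
Take $Q$ from Lemma~\ref{le:measure}, and let $\gamma=(\alpha,W^\alpha)$. Let $U$ be the $k$th level of the universal oracle test for $Q$. By Lemmas~\ref{le:cover} and~\ref{le:measure}, $\lambda(\widehat U)\le4\cdot2^{-k}$, and $\gamma\in U$ implies $\alpha\in\widehat U$. So
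$$
d^A_Q(\gamma)\le d^A(\alpha)+O(1)
$$
for all $A$. In particular, $\gamma$ is $Q$-random.

By the theorem of Levin and Kautz~\cite{zl,kautz}, a noncomputable sequence that is random for a computable distribution is Turing equivalent to a $\lambda$-random sequence. Let $\beta$ be such a sequence for $\gamma$. Then $\alpha\leT\beta$, and $\beta\not\leT\alpha$ by Lemma~\ref{le:slow}. Applying Propositions~\ref{pr:turing} and~\ref{pr:quant} to the reductions $\alpha\leT\beta\leT\gamma$, we get
$$
d^A(\alpha)\le d^A(\beta)+O(1)\le d_Q^A(\gamma)+O(1)\le d^A(\alpha)+O(1),
$$
with constants independent of $A$.
\end{proof}

\section{Consequences and remarks}\label{sec:remarks}

\subsection{Computability with bounded error}

Call a function on $\Omega$ \emph{basic} if it depends on finitely many bits and has finite objects as values, so that it is given by a finite table. By~\cite[Propositions~1 and~2]{bhs}, a measurable mapping $F$ agrees almost everywhere with a layerwise computable one exactly when, given $n$ and a rational $\varepsilon>0$, we can compute a basic function that differs from $F(\alpha)\res n$ with probability at most $\varepsilon$. Conservation of randomness implies all of this except the uniformity in $\varepsilon$.

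\begin{theorem}\label{th:error}
Let $P$ and $Q$ be computable. Let $F$ be a measurable mapping such that $F(\alpha)$ inherits randomness from $\alpha$ for $P$-almost all $\alpha$. Then for every $\varepsilon>0$ there is a computable sequence of basic functions $f_n$ such that for all $n$
$$
P\{\alpha\mid f_n(\alpha)\ne F(\alpha)\res n\}\le\varepsilon.
$$
\end{theorem}

By Theorem~\ref{th:involution}, the uniformity in $\varepsilon$ cannot be added.

\begin{proof}
Fix a positive rational $\delta\le\varepsilon/4$. There are only countably many list machines and effectively closed sets. So by Theorem~\ref{th:main} we can choose finitely many list machines $V^i$, bounded on effectively closed sets $K^i$, such that with probability greater than $1-\delta/4$ the sequence $F(\alpha)$ is a path in
$$
T_0(\alpha)=\{y\mid\alpha\in V^i_y\cap K^i\text{ for some }i\}.
$$
As in Section~\ref{sec:lists}, we may assume that all lists are trees. The expected number of strings of length $n$ in $T_0(\alpha)$ is at most $c$, the sum of the constants of the machines. By Fatou's lemma, $T_0(\alpha)$ has finitely many infinite paths almost surely. So for some $m$, with probability greater than $1-\delta/2$, the sequence $F(\alpha)$ is the unique infinite path of $T_0(\alpha)$ through $F(\alpha)\res m$.

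Choose a basic function $g$ that differs from $F(\alpha)\res m$ with probability less than $\delta/4$. Choose clopen approximations to the sets $K^i$ with total error less than $\delta/4$. Define $T(\alpha)$ like $T_0(\alpha)$, but use these approximations in place of the $K^i$, and keep only the strings comparable with $g(\alpha)$. This tree is enumerable uniformly in $\alpha$. Let $w_n(\alpha)$ be the number of its strings of length $n$. By construction, there is a set $G$ with $P(G)>1-\delta$ such that $F(\alpha)$ is the only infinite path of $T(\alpha)$ for $\alpha\in G$, and $\int_G w_n\,dP\le c$ for all $n$.

We cannot tell when a level of $T(\alpha)$ has been completely enumerated. We use an averaged form of the counting trick from the proof that paths in enumerable trees of bounded width are computable (see~\cite{dh}). Fix a positive integer $D\ge c/\delta$, and put $u_n=\int\min(w_n,D)\,dP$. These numbers are bounded and uniformly lower semicomputable. Choose a rational $q$ slightly less than $\limsup u_n$, and a number $n_0$ such that $u_n<q+\delta$ for all $n\ge n_0$.

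Since $u_n>q$ infinitely often, we can compute levels $n_0\le N_0<N_1<\ldots$ and basic functions $L_j$ with the following properties: $L_j(\alpha)$ is a subset of the $N_j$th level of $T(\alpha)$, and $\int\min(|L_j|,D)\,dP>q$. If $L_j(\alpha)$ is not the whole level, then either $\min(w_{N_j},D)-\min(|L_j|,D)\ge1$ at $\alpha$, or $w_{N_j}(\alpha)>D$. The first event has probability less than $\delta$. The part of the second event inside $G$ has probability at most $c/D\le\delta$. So for every $j$ we have $F(\alpha)\res N_j\in L_j(\alpha)$ with probability greater than $1-3\delta$.

Given $n$, search for $j$ with $N_j\ge n$ such that, with probability greater than $1-\delta$, no two strings of $L_j(\alpha)$ differ in their first $n$ bits. The search terminates. Indeed, for $\alpha\in G$, K\"onig's lemma shows that all sufficiently long strings of $T(\alpha)$ extend $F(\alpha)\res n$. Let $f_n(\alpha)$ be the $n$-bit prefix of the first string in $L_j(\alpha)$, or $0^n$ if this set is empty. The probability of error is less than $3\delta+\delta\le\varepsilon$.
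\end{proof}

\subsection{Translations}

We can now settle the example from the introduction.

\begin{corollary}
For the uniform measure, the mapping $\alpha\mapsto\alpha+Z$ conserves randomness relative to every oracle if and only if $Z$ is computable.
\end{corollary}

\begin{proof}
A computable translation maps tests to tests. Conversely, apply Theorem~\ref{th:error} with $\varepsilon=1/3$. The basic function $f_n(\alpha)+(\alpha\res n)$ takes the value $Z\res n$ with probability at least $2/3$, so we can find $Z\res n$ by a majority vote.
\end{proof}

\subsection{Two questions}

By Proposition~\ref{pr:quant}, the set $K$ can be dropped from the definition of list computability exactly for the pairs that satisfy the deficiency inequality. The pairs constructed in Section~\ref{sec:example} do satisfy it. We have not determined whether some $\beta$ inherits randomness from some $\alpha$ without satisfying this inequality.

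The measure of the set $\widehat U$ in Lemma~\ref{le:cover} is only bounded; we have no way to compute it. So the construction does not apply to Schnorr tests. Suppose that a measurable mapping conserves Schnorr randomness relative to every oracle. Must $F(\alpha)$ be computable from $\alpha$ for almost all $\alpha$?

\end{document}
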